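# MINIMAX BUDGETS FOR GLOBAL MULTI-OBJECTIVE SIMULATION OPTIMIZATION WITH LIPSCHITZ SAMPLE PATHS AND COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider global multi-objective simulation optimization on a convex body in $\mathbb R^q$, $q\ge2$, when common random numbers are available and the sample paths have a square-integrable Lipschitz constant. Hunter and Ondes (2023) bound the modified coverage error by a dispersion term plus a sampling term. We give an estimator that reduces the sampling term to the order of the dispersion, up to a root-logarithmic factor when $q=2$, using logarithmically many simulation calls per point. With $N$ calls, the expected modified coverage error and the expected inclusion error are both $O((\log N/N)^{1/q})$ for $q\ge3$ and $O(\log N/\sqrt N)$ for $q=2$. Equally allocated sample means cannot beat $N^{-1/(q+2)}$ in the worst case. For the larger of the two errors and any fixed number $d\ge2$ of objectives, we prove that our rates are minimax optimal among all adaptive algorithms. We also determine the optimal budget when the nearly efficient points have packing exponent $z\ne2$.

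## 1 INTRODUCTION

Suppose we must approximate the entire solution of the multi-objective simulation optimization (MOSO) problem

$$\text{minimize}\quad f(x)=(f_1(x),\ldots,f_d(x)):=\mathrm E[F(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q, \tag{1}$$

where $d,q\ge2$ and $f$ is accessible only through simulation. The efficient set $\mathcal E$ consists of the feasible points whose images no other feasible image dominates. The Pareto set is $\mathcal P:=f(\mathcal E)$.

A natural method fixes a design $\mathcal X_m$ of $m$ feasible points, estimates $f$ there, and returns the set $\hat{\mathcal E}$ of points whose estimates are nondominated. Hunter and Ondes (2023) assess this set by its *modified coverage error*, defined in §2.1. Suppose the design has dispersion $t$, $f$ is $\ell$-Lipschitz, and every sample mean is within $\delta$ of its expectation. Their Theorem 1 bounds the error, measured in the $L_p$-norm, by

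$$(\ell t+2c\delta)\,d^{1/p}. \tag{2}$$

The constant $c$ comes from their Assumption 3, under which two points that agree on one objective must agree on all objectives. They leave the rate of decay open.

Ondes (2024) and Ondes and Hunter (2025) obtain probabilistic bounds and rates by trading off $m$ against a common number of replications per point. Ondes and Hunter (n.d.) analyze equal allocation under an *exclusion–inclusion gap*, which also penalizes returned points that are dominated. These are the closest results we know. Our aim is to find the best rate that any algorithm can achieve.

### 1.1 Challenges in Obtaining the Optimal Rate

**C.1** With sample means, making $\delta$ comparable to $t$ takes order $t^{-2}$ replications at each of order $t^{-q}$ points.

**C.2** The modified coverage error alone has no meaningful lower bound, because returning all of $\mathcal X_m$ makes it at most $\ell t$ without any simulation.

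**C.3** An algorithm may revisit a sample path many times, at adaptively chosen points. A lower bound must limit what it learns from doing so.

Under independent Gaussian noise, the exponent in C.1 is unavoidable. The minimax rate for a single Lipschitz objective is then $(\log N/N)^{1/(q+2)}$ (Paquier et al. 2026). The model of Hunter and Ondes (2023), however, has Lipschitz *sample paths*, so the difference between two nearby outputs with the same seed has small variance.

This effect is well known in convex optimization (Duchi et al. 2015). It also underlies multilevel Monte Carlo for parametric integration (Heinrich and Sindambiwe 1999; Heinrich 2023). The rate $(\log N/N)^{1/q}$ is familiar from that theory as a rate of uniform approximation, and we do not claim it as new in that role. Lower bounds for approximation do not, however, imply lower bounds for optimization. When $q=2$, the usual multilevel analysis also gives only $(\log N)^{3/2}/\sqrt N$.

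To address C.2, we control an inclusion error together with the modified coverage error. We call the larger of the two the *gap*. It is modeled on the indicator of Ondes and Hunter (n.d.).

### 1.2 Summary of Contributions

All results assume a compact convex feasible set, sample paths whose Lipschitz constant has second moment at most $\lambda^2$, and the ability to reuse seeds. We need neither Assumption 3 of Hunter and Ondes (2023) nor light tails.

1. Theorem 1 improves (2). On any design, $O(\log(dm/\alpha))$ calls per point, on average, make the gap $O(\lambda t)$ for $q\ge3$ and $O(\lambda t\sqrt{\log(1/t)})$ for $q=2$, with probability $1-\alpha$. The algorithm is nonadaptive and does not use $\lambda$.
2. Theorem 2 shows that the resulting budget is optimal. For small $\varepsilon$ and $\alpha\le1/8$, a gap of $\lambda\varepsilon$ costs order $\varepsilon^{-q}\log\frac1{\varepsilon\alpha}$ calls when $q\ge3$, and order $\varepsilon^{-2}\log\frac1\varepsilon\log\frac1{\varepsilon\alpha}$ calls when $q=2$.
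3. Theorem 3 treats problems whose nearly efficient points have packing exponent $z$ down to the target scale. An adaptive algorithm that knows $\lambda$ but not $z$ attains the optimal order for every $z\ne2$. At $z=2$, it is optimal up to a factor $\log^3(1/\varepsilon)$.

The constants may depend on $\mathcal X$, $d$, and the norms. Preliminaries are in §2, the three theorems appear in §3–§5, and §6 concludes.

## 2 PRELIMINARIES

### 2.1 Notation and Terminology

We use the $L_r$-norm in the decision space and the $L_p$-norm in the objective space, with $1\le p,r\le\infty$. An unsubscripted norm is Euclidean. The vector of ones is $1_d$. The relations $y\leqq y'$ and $y<y'$ are componentwise, and $y$ dominates $y'$ if $y\leqq y'$ and $y\ne y'$. Let $\mathcal A^+:=\mathcal A+[0,\infty)^d$ and

$$\operatorname{dist}_p(\mathcal A,\mathcal B):=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\|a-b\|_p.$$

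The dispersion of a design is $t:=\operatorname{dist}_r(\mathcal X,\mathcal X_m)$, and $D$ is the $L_r$-diameter of $\mathcal X$. A set is *$h$-separated* if its pairwise $L_r$-distances exceed $h$. By comparing volumes, a ball of radius $u$ contains at most $(1+2u/h)^q$ points of such a set.

For a nonempty finite $\mathcal S\subset\mathcal X$, the modified coverage error and the inclusion error are

$$\operatorname{cov}(\mathcal S):=\operatorname{dist}_p(\mathcal P^+,f(\mathcal S)^+),\qquad \operatorname{inc}(\mathcal S):=\operatorname{dist}_p(f(\mathcal S),\operatorname{bd}\mathcal P^+).$$

Their maximum is $\operatorname{gap}(\mathcal S)$.

For continuous $f$ on compact $\mathcal X$, we have $\mathcal P^+=f(\mathcal X)^+$. Hence $\operatorname{cov}(\mathcal S)\le\eta$ implies that for each $x\in\mathcal X$, some $y\in\mathcal S$ satisfies $f(y)\leqq f(x)+\eta1_d$. Define the *depth* of $x$ as

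$$\iota(x):=\max_{x'\in\mathcal X}\min_{k\le d}\,\big(f_k(x)-f_k(x')\big).$$

An $L_\infty$-ball lies in $\mathcal P^+$ exactly when its lowest corner does. Thus $\iota(x)$ is the $L_\infty$-distance from $f(x)$ to $\operatorname{bd}\mathcal P^+$, and

$$\max_{x\in\mathcal S}\iota(x)\le\operatorname{inc}(\mathcal S)\le d^{1/p}\max_{x\in\mathcal S}\iota(x). \tag{3}$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mathcal X,d,p,r$. We write $\asymp$ for equality up to such constants. For probability measures $P,P'$ and any event $E$, data processing gives

$$\operatorname{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2. \tag{4}$$

### 2.2 Assumptions

We retain the first two assumptions of Hunter and Ondes (2023).

**Assumption 1** The set $\mathcal X$ is compact and convex, and $\mathcal E\subset\operatorname{int}\mathcal X$.

**Assumption 2** Each $F(x,\xi)$ is integrable. Almost surely, $\|F(x,\xi)-F(x',\xi)\|_p\le L(\xi)\|x-x'\|_r$ for all $x,x'\in\mathcal X$, where $\mathrm E[L(\xi)^2]\le\lambda^2$.

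Let $\mathcal F(\lambda)$ be the class of problems on $\mathcal X$ satisfying both assumptions. For these problems, $f$ and $\iota$ are Lipschitz with constant $\ell:=\mathrm E[L(\xi)]\le\lambda$.

Let $\xi_1,\xi_2,\ldots$ be unobserved iid seeds. A *call* specifies a point $x$ and an index $i$, and returns $F(x,\xi_i)$. An algorithm with budget $N$ makes at most $N$ calls and returns a nonempty finite subset of $\mathcal X$. Its choices may depend measurably on earlier answers and on independent randomization.

The *minimax budget* $N^*(\varepsilon,\alpha)$ is the least $N$ for which some algorithm satisfies $\mathbb P\{\operatorname{gap}\le\lambda\varepsilon\}\ge1-\alpha$ throughout $\mathcal F(\lambda)$. Rescaling $F$ shows that it does not depend on $\lambda$.

## 3 UPPER BOUNDS ON THE MODIFIED COVERAGE ERROR

For $g\colon\mathcal X_m\to\mathbb R^d$, let $\hat{\mathcal E}(g)$ be the design points whose $g$-values are nondominated. We begin with an elementary variant of (2), in the spirit of the error decompositions cited in §1. It requires $g$ to be accurate only up to translation.

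**Proposition 1** Under Assumptions 1 and 2, suppose some $y_0\in\mathbb R^d$ satisfies $\|g(x)-f(x)-y_0\|_\infty\le\delta$ on $\mathcal X_m$. Then

$$\operatorname{cov}(\hat{\mathcal E}(g))\le\ell t+2d^{1/p}\delta,\qquad \operatorname{inc}(\hat{\mathcal E}(g))\le d^{1/p}(\ell t+2\delta).$$

*Proof.* Take $f(x)+u\in\mathcal P^+$ with $u\geqq0$. Choose $\tilde x\in\mathcal X_m$ within $t$ of $x$, and then $\hat x\in\hat{\mathcal E}(g)$ with $g(\hat x)\leqq g(\tilde x)$. Since $f(\hat x)\leqq f(\tilde x)+2\delta1_d$, the point $f(\tilde x)+2\delta1_d+u$ lies in $f(\hat{\mathcal E}(g))^+$. Its distance from $f(x)+u$ is at most $\ell t+2d^{1/p}\delta$.

Next, suppose $\hat x\in\mathcal X_m$ has $\iota(\hat x)>\ell t+2\delta$. A design point $\tilde x$ nearest to the maximizer in $\iota(\hat x)$ satisfies $f(\tilde x)<f(\hat x)-2\delta1_d$. Then $g(\tilde x)<g(\hat x)$, so $\hat x$ is not returned. Now apply (3). □

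### 3.1 The Limits of Equal Allocation

A sharper analysis of sample means cannot overcome C.1.

**Proposition 2** Let $g=n^{-1}\sum_{i\le n}F(\cdot,\xi_i)$ on any fixed design $\mathcal X_m$. For some problem in $\mathcal F(\lambda)$, we have $\operatorname{cov}(\hat{\mathcal E}(g))\ge c\lambda(mn)^{-1/(q+2)}$ with probability at least $0.15$.

*Proof.* The interior of $\mathcal X$ contains a ball that misses the design and has radius $\rho\ge cm^{-1/q}$. Call its center $y$. For $F(x,\xi)=-\lambda(\rho-\|x-y\|_r)_+1_d$, the error is at least $\lambda\rho$.

Alternatively, fix two interior points. One of them, $y$, is at distance at least $c$ from some design point. Let $F(x,\xi)=\frac\lambda2(\xi+n^{-1/2})\|x-y\|_r1_d$ with $\xi$ standard normal. With probability greater than $0.15$, the averaged coefficient is negative. Then only the design points farthest from $y$ are returned, and the error is at least $c\lambda n^{-1/2}$.

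Finally, $\max\{m^{-1/q},n^{-1/2}\}\ge(mn)^{-1/(q+2)}$. □

### 3.2 An Upper Bound on the Effective Resistance

We instead estimate differences along the edges of a graph and combine them by least squares. The link between this estimator and electrical resistance is known (Barooah and Hespanha 2007).

Let $\mathcal V$ be a maximal $t$-separated subset of $\mathcal X_m$, so that every feasible point is within $2t$ of $\mathcal V$. Join each design point to every other point of $\mathcal V$ within distance $5t$. The resulting graph has at most $11^qm$ edges. Orient each edge $e$ from $e^-$ to $e^+$, and fix a root $x_0\in\mathcal V$.

Let $A$ be the edge–vertex incidence matrix with the root column removed. A *unit flow to $x\ne x_0$* is a vector $w$ for which $A^\top w$ is the indicator of $x$. Put

$$\kappa_q(t):=\begin{cases}1+\log(D/t),&q=2,\\ 1,&q\ge3.\end{cases}$$

**Lemma 1** Under Assumption 1, the graph is connected, and each $x\neq x_0$ has a unit flow with $\|w\|^2\le C\kappa_q(t)$. Here $C$ depends only on $\mathcal X$ and $r$.

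*Proof.* We use the method of random paths (Lyons and Peres 2016, Ch. 2). Let $\pi\colon\mathcal X\to\mathcal V$ be a measurable nearest-point map, let $U$ be uniform on $\mathcal X$, and set $n_0=\lceil D/t\rceil$. For $x\in\mathcal V$, consider the walk

$$\pi\big(x+\tfrac i{n_0}(U-x)\big),\qquad i=0,\ldots,n_0,$$

from $x$ to $\pi(U)$. Consecutive positions are within $5t$, so they are equal or adjacent.

Let $\nu_x(y)$ be the expected number of visits to $y\in\mathcal V$. A visit at time $i$ requires $i\ge\|x-y\|_r/t-2$. For $i\ge1$, it also requires $U$ to lie in a ball of radius $2tn_0/i\le4D/i$, which has probability at most $Ci^{-q}$. Summing over $i$ gives

$$\nu_x(y)\le C(1+\|x-y\|_r/t)^{1-q}.$$

At most $C2^{jq}$ points of $\mathcal V$ have $1+\|x-y\|_r/t\in[2^j,2^{j+1})$. Therefore

$$\sum_y\nu_x(y)^2\le C\sum_{0\le j\le\log_2(1+D/t)}2^{j(2-q)}\le C\kappa_q(t).$$

Follow the walk from $x_0$ to $\pi(U)$, and then the reversed walk from $\pi(U)$ to $x$. The expected signed edge counts form a unit flow. On each edge, its magnitude is at most the sum of $\nu_x+\nu_{x_0}$ over the two endpoints. Each point has at most $11^q$ neighbors in $\mathcal V$, so the bound follows. For $x\notin\mathcal V$, append one edge. □

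### 3.3 An Upper Bound on the Stochastic Term

A *sweep* draws a fresh seed $\xi_e$ for every edge and observes $Y_e=F(e^+,\xi_e)-F(e^-,\xi_e)$. It then computes the function $u\colon\mathcal X_m\to\mathbb R^d$ that minimizes

$$\sum_e\|u(e^+)-u(e^-)-Y_e\|^2\quad\text{subject to}\quad u(x_0)=0.$$

Let $n$ be the least odd integer that is at least $8\log(dm/\alpha)$. Define $\hat g$ as the pointwise, coordinatewise median of $n$ independent sweeps. The use of medians to boost confidence goes back to Nemirovsky and Yudin (1983).

**Lemma 2** Under Assumptions 1 and 2, with probability at least $1-\alpha$,

$$\max_{x\in\mathcal X_m}\|\hat g(x)-f(x)+f(x_0)\|_\infty\le C\lambda t\sqrt{\kappa_q(t)}.$$

*Proof.* Fix an objective $k$ and a point $x\ne x_0$. In one sweep, $u_k=(A^\top A)^{-1}A^\top Y_k$. Thus $u_k(x)=\langle w_x,Y_k\rangle$, where $w_x$ is the unit flow to $x$ of least norm.

It follows that $\mathrm E[u_k(x)]=f_k(x)-f_k(x_0)$. The edges are independent, so

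$$\operatorname{Var}u_k(x)\le25\lambda^2t^2\|w_x\|^2\le C\lambda^2t^2\kappa_q(t).$$

By Chebyshev's inequality, a sweep errs by more than twice its standard deviation with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n/8}\le\alpha/(dm)$. Take a union bound over $k$ and $x$. □

### 3.4 An Upper Bound on the Modified Coverage Error

Proposition 1 and Lemma 2 together prove the following replacement for (2).

**Theorem 1** Let Assumptions 1 and 2 hold, let $\mathcal X_m$ be any design with dispersion $t$, and let $0<\alpha<1$. The estimator $\hat g$ uses at most $2\cdot11^qm\,(8\log(dm/\alpha)+2)$ calls. With probability at least $1-\alpha$,

$$\operatorname{cov}(\hat{\mathcal E}(\hat g))\le\ell t+Cd^{1/p}\lambda t\sqrt{\kappa_q(t)},\qquad \operatorname{inc}(\hat{\mathcal E}(\hat g))\le Cd^{1/p}\lambda t\sqrt{\kappa_q(t)},$$

where $C$ depends only on $\mathcal X$ and $r$.

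## 4 LOWER BOUNDS AND THE MINIMAX BUDGET

We now address C.3. Throughout this section, $\alpha\le1/8$ and $\eta$ is the target gap. Our problems all lie in $\mathcal F(\lambda_0)$ for a constant $\lambda_0$, so we ultimately take $\eta=\lambda_0\varepsilon$.

### 4.1 A Reduction to Hidden Improvements

We embed many search problems along the Pareto set. Cheu et al. (2017) use a similar device for finite-armed skyline identification.

Fix an axis-parallel cube $\mathcal Q\subset\operatorname{int}\mathcal X$ of side $R$, and a scale $s\ge\eta$ with $K:=\lfloor R/(4s)\rfloor\ge2$. Place a $K\times\cdots\times K$ array of boxes of side $4s$ in $\mathcal Q$. Each box contains a *cell*, which is a compact subset of the concentric cube of side $s$. Each cell $\Delta$ carries a probability measure $\mu_\Delta$. The cells and their measures are translates of one another by the shifts between boxes.

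*Column $k$* consists of the $K^{q-1}$ cells whose boxes are $k$th along the first axis. Points in different columns differ by at least $3s$ in their first coordinates.

A *configuration* $\theta$ either leaves a column empty or gives it one *site*, a point in the support of one of its measures $\mu_\Delta$. Under $\theta$, each seed determines a random Lipschitz function $W$ that vanishes outside the cells. Write $w=\mathrm E[W]$, and set

$$F(y,\xi)=(y_1,-y_1,0,\ldots,0)+\big(2\operatorname{dist}_\infty(y,\mathcal Q)-W(y)\big)1_d. \tag{5}$$

Comparing $y\notin\mathcal Q$ with its coordinatewise projection onto $\mathcal Q$ shows that

$$\iota(y)\ge\operatorname{dist}_\infty(y,\mathcal Q). \tag{6}$$

Hence Assumption 1 holds.

Let $P_\theta$ be the law of an algorithm's history, including its randomization, and let $N_\Delta$ count its calls in $\Delta$. Write $\theta+x$ for the configuration with the site $x$ added. We require two properties.

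**H.1** We have $\mathrm E[\operatorname{Lip}(W)^2]\le C$ and $|w|\le s$. Further, $w=0$ on cells without a site, and $w(x)\ge3\eta$ at each site $x$.

**H.2** For every algorithm with budget $N$ and every cell $\Delta$ in a column left empty by $\theta$,

$$\int\operatorname{KL}(P_\theta\|P_{\theta+x})\,\mu_\Delta(dx)\le\gamma\,\big(\mathrm E_\theta[N_\Delta]+NK^{-q}\big).$$

Property H.1 places (5) in $\mathcal F(\lambda_0)$ for a constant $\lambda_0$.

**Lemma 3** Under H.1 and H.2, an algorithm with $P_\theta\{\operatorname{gap}\le\eta\}\ge1-\alpha$ for all $\theta$ has budget

$$N\ge\frac{K^q}{30\gamma}\log\frac K{2\alpha}.$$

*Proof.* Say that the output $\mathcal S$ *overlooks* a point $x$ of a cell if $\mathcal S$ contains some $y$ outside that cell with $|y_1-x_1|\le\eta$. If $x$ is a site, such a $y$ has $w(y)=0$. Then (5) gives $\iota(y)\ge2\eta$. Thus an output with gap at most $\eta$ overlooks no site.

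Independently for each column $k$, choose a cell $\Delta$ uniformly, a point $X_k\sim\mu_\Delta$, and a fair bit $b_k$. Make $X_k$ a site if $b_k=1$, and leave the column empty otherwise. Let $E_k$ be the event that $\mathcal S$ overlooks $X_k$ but overlooks no site in another column.

The events $E_k\cap\{b_k=1\}$ are disjoint, and each implies failure. Hence

$$\sum_k\mathbb P(E_k\mid b_k=1)\le2\alpha. \tag{7}$$

Now suppose $b_k=0$ and $\operatorname{gap}(\mathcal S)\le\eta$. Let $u$ be the first coordinate of $X_k$. Since $(u,-u,0,\ldots,0)\in f(\mathcal X)$, coverage provides $y\in\mathcal S$ with

$$|y_1-u|\le\eta+w(y)\le2s.$$

This $y$ lies in no cell of another column. Therefore $w(y)=0$ and $|y_1-u|\le\eta$.

The point $y$ lies in at most one cell of column $k$. Given $b_k=0$, the cell of $X_k$ is uniform and independent of $u$, $\theta$, and $\mathcal S$. Consequently,

$$\mathbb P(E_k\mid b_k=0)\ge(1-\alpha)/2\ge7/16.$$

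Let $J_k$ be the divergence of the law given $b_k=0$ from the law given $b_k=1$, both for the history together with all the points and the other bits. By (4), (7), Jensen's inequality, and $K/(2\alpha)\ge8$,

$$\sum_kJ_k\ge K\Big(\frac7{16}\log\frac K{2\alpha}-\log2\Big)\ge\frac K{10}\log\frac K{2\alpha}.$$

Let $N_k$ count the calls in column $k$. By H.2,

$$J_k\le\gamma\big(K^{1-q}\mathrm E[N_k\mid b_k=0]+NK^{-q}\big).$$

Since $\mathrm E[N_k\mid b_k=0]\le2\mathrm E[N_k]$, we obtain $\sum_kJ_k\le3\gamma NK^{1-q}$. Comparing the two bounds proves the claim. □

### 4.2 Noise on One Scale

**Lemma 4** For $s=12\eta$, there is a construction satisfying H.1 and H.2 with $\gamma=1$.

*Proof.* Let each cell be a cube of side $s$, and let $\mu_\Delta$ be the point mass at its center $x_\Delta$. Set

$$W(y)=\sum_\Delta\zeta_\Delta\big(s/2-\|y-x_\Delta\|_\infty\big)_+.$$

The $\zeta_\Delta$ are independent signs, with mean $1/2$ in cells containing a site and mean zero elsewhere. Property H.1 is immediate.

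A call in $\Delta$ reveals at most one new copy of $\zeta_\Delta$. The divergence between the two sign distributions is less than one. The chain rule gives H.2. □

### 4.3 Noise on Many Scales

For $q=2$, Lemma 4 misses a logarithmic factor. We recover it by spreading each improvement over logarithmically many scales. The noise is a Takagi-type sum of hat functions, stopped to keep its gradient bounded.

Let $\eta$ be sufficiently small, and fix $R$. Let $J$ be the largest power of two with $3^J\le\eta^{-1/10}$, so that $J\asymp\log(1/\eta)$. Set

$$s=\eta^{1/10},\qquad a=\frac1{4\sqrt J},\qquad \beta=\frac{200\eta}{asJ}=\frac{800\eta}{s\sqrt J}.$$

**Triangles.** Each cell is an equilateral triangle of side $s$, at level $0$. Recursively divide each triangle into nine congruent equilateral children, down to level $J$. Six children of a triangle $T$ form a regular hexagon, and the other three are its corners.

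Let $\varphi_T(y)$ be the Euclidean distance from $y$ to the complement of this hexagon. This function is affine on each child and has gradient of norm at most one. If $T$ has level $j$, its maximum is $s3^{-j}/(2\sqrt3)$. Put $\chi_T=\varphi_T/\max\varphi_T$. The average of $\chi_T$ over $T$ is $2/9$.

Using a fixed rule at boundaries, assign to each point $y$ of a cell a *path* $T_0(y)\supset\cdots\supset T_J(y)$ of triangles containing it.

**Noise.** A seed assigns independent unit-variance normal variables $Z_T$ to all triangles of levels less than $J$. Let $G_j(y)$ be the gradient on $T_j(y)$ of

$$\sum_{i<j}aZ_{T_i(y)}\varphi_{T_i(y)}.$$

It depends only on $T_j(y)$ and the coefficients of that triangle's strict ancestors.

The *rank* of $j\in\{0,\ldots,J\}$ is the least $i\ge0$ such that $J/2^i$ divides $j$. Put $\omega_i=2^{-i/4}$, and define

$$\tau(y):=\min\big(\{j<J\colon\|G_j(y)\|>2-\omega_{\operatorname{rank}(j)}\}\cup\{J\}\big),$$

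$$W(y):=\sum_{j<\tau(y)}aZ_{T_j(y)}\varphi_{T_j(y)}(y).$$

Whether the term of a triangle is included depends only on that triangle and the coefficients of its strict ancestors. Thus $W$ is a finite linear combination of the $\varphi_T$, so it is continuous and piecewise affine. The thresholds vary with the rank so that $\tau$ carries little information; see Lemma 6.

**Sites.** Set $\psi_T(x)=1$ if the path of $x$ passes through a hexagon child of $T$. Set $\psi_T(x)=-2$ if it passes through a corner child, and $\psi_T(x)=0$ otherwise.

In a cell without a site, all coefficients have mean zero. In a cell with site $x$, the coefficient vector has mean $v_x$, where

$$v_{x,T}=\beta3^j\psi_T(x)\quad\text{for }T\text{ of level }j.$$

Then

$$\|v_x\|\le\beta3^J\le800\eta^{4/5}\le1. \tag{8}$$

Let $\mu_\Delta$ be uniform on the set of $x\in\Delta$ with $J^{-1}\sum_{j<J}\chi_{T_j(x)}(x)\ge1/9$. This average takes values in $[0,1]$ and has mean $2/9$ over $\Delta$. The set therefore occupies at least $1/8$ of the cell.

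Under the uniform law on $\Delta$, the functions $\psi_T$ are orthogonal, because each has mean zero on $T$ and is constant on its children. At level $j$, their second moment is $2\cdot9^{-j}$. Hence, for every vector $u$,

$$\int\langle v_x,u\rangle^2\,\mu_\Delta(dx)\le16\beta^2\|u\|^2. \tag{9}$$

**Lemma 5** For sufficiently small $\eta$, this construction satisfies H.1.

*Proof.* On a triangle of level $J$, the gradient of $W$ is $G_\tau$. Its norm is at most $2+a\max_T|Z_T|$. There are at most $K^29^J\le C\eta^{-2/5}$ coefficients, each with mean at most one in magnitude. Thus $\mathrm E[\max_TZ_T^2]\le CJ$, and $\mathrm E[\operatorname{Lip}(W)^2]\le C$.

The event $\{\tau(y)>j\}$ is independent of $Z_{T_j(y)}$. Therefore $w=0$ in cells without a site. In a cell with site $x$,

$$w(y)=\frac{100\eta}{\sqrt3\,J}\sum_{j<J}\mathbb P\{\tau(y)>j\}\,\psi_{T_j(y)}(x)\,\chi_{T_j(y)}(y).$$

In particular, $|w|\le116\eta\le s$. At $y=x$, each product $\psi\chi$ equals $\chi$, because $\chi$ vanishes on corner children.

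By (8), $\|\mathrm E[G_j(x)]\|\le a\sqrt J\|v_x\|\le1/4$. The centered process is a martingale with total variance at most $a^2J=1/16$. By Doob's inequality, its norm reaches $3/4$ with probability at most $1/9$. All stopping thresholds are at least one, so $\mathbb P\{\tau(x)=J\}\ge1/2$. It follows that

$$w(x)\ge\frac{100\eta}{18\sqrt3}>3\eta.\qquad\square$$

### 4.4 An Upper Bound on the Information in a Call

A call reveals one linear function of the coefficients, but that function depends on $\tau$. We first show that $\tau$ has bounded entropy, regardless of the state from which the path starts.

**Lemma 6** Fix $j_0\le J$ and $G_{j_0}\in\mathbb R^2$. For $j\ge j_0$, let $G_{j+1}-G_j=aZ_je_j$, where the $Z_j$ are independent standard normals and the $e_j$ are fixed vectors of norm at most one. Let $\tau$ be the first $j\in[j_0,J)$ with $\|G_j\|>2-\omega_{\operatorname{rank}(j)}$, or $J$ if there is none. The Shannon entropy of $\tau$ is bounded by an absolute constant.

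*Proof.* For $0\le i\le\log_2J$, list $j_0$ and the multiples of $J/2^i$ in $[j_0,J]$ in increasing order. Call $i$ *rough* if $G$ changes by more than $\omega_i/10$ in norm between two consecutive entries.

There are at most $2^i$ such increments. Each coordinate of an increment is centered normal with variance at most $2^{-i}/16$. Thus

$$\mathbb P\{i\text{ is rough}\}\le2^{i+2}\exp(-2^{i/2}/25).$$

Let $I$ be the largest rough index, or zero if there is none. Then $\mathrm E[I]$ is bounded by an absolute constant.

Write $\rho_j=2-\|G_j\|$, and let $u_i$ be the first multiple of $J/2^i$ that is at least $j_0$. Suppose $i:=\operatorname{rank}(\tau)>I$. Then $\tau<J$ and $\rho_\tau<\omega_i$.

The index $j'=\tau-J/2^i$ has rank at most $i-1$. If $j'\ge j_0$, the process did not stop there, so $\rho_{j'}\ge\omega_{i-1}>1.1\omega_i$. This would make $i$ rough. Hence $\tau=u_i$. Since $i$ is not rough, we also have $\rho_{j_0}<1.1\omega_i$.

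Let $i^*\le\log_2J$ be the largest index with $\rho_{j_0}<1.1\omega_{i^*}$. It is nonrandom, and $i\le i^*$. If $i\le i^*-2$, then $i':=i^*-2$ is not rough, so

$$\rho_{u_{i'}}<(1.1/\sqrt2+0.1)\,\omega_{i'}<\omega_{i'}\le\omega_{\operatorname{rank}(u_{i'})}.$$

In that case, $\tau\le u_{i'}\le u_i=\tau$.

We have shown that either $\operatorname{rank}(\tau)\le I$ or $\tau\in\{u_{i^*},u_{i^*-1},u_{i^*-2}\}$. Given $I$, this leaves at most $2^I+4$ values. The entropy of $\tau$ is therefore at most the entropy of $I$ plus $\mathrm E[\log(2^I+4)]$. Both are bounded, because $I$ is a nonnegative integer with bounded mean. □

The next lemma combines linear and discrete information. Its discrete part is a relative of the Gaussian transportation inequality of Talagrand (1996).

**Lemma 7** Let $Z$ be a standard normal vector. A procedure makes a bounded number of observations, each chosen from the preceding answers. An observation is either a linear function of $Z$ or a function of $Z$ with values in a fixed finite set.

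Let $n_{\rm lin}$ count the linear observations. Let $H$ be the expected sum of the entropies of the discrete answers, each conditional on its past. If $\mathcal T$ is the transcript and $\bar Z=\mathrm E[Z\mid\mathcal T]$, then

$$\mathrm E\|\bar Z\|^2\le6H+3\,\mathrm E[n_{\rm lin}].$$

*Proof.* Let $\pi_i(\cdot)$ be the conditional law of the $i$th discrete answer given its past. Define a reference law $\mathbb Q$ by drawing each discrete answer from $\pi_i$ with fresh randomness, without consulting $Z$. Linear answers remain truthful. Regard $\bar Z$ as a fixed function of the transcript, and extend all definitions measurably to histories that were previously impossible.

Let $\Pi$ project onto the span of the observed linear directions. Under $\mathbb Q$, the transcript determines $\Pi Z$, and the remaining component of $Z$ is conditionally standard normal on the orthogonal complement. Thus

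$$\mathrm E_{\mathbb Q}\big[e^{\langle\bar Z,Z\rangle/3}\mid\mathcal T\big]\le e^{\langle\bar Z,\Pi Z\rangle/3+\|\bar Z\|^2/18}\le e^{\|\Pi Z\|^2/4+\|\bar Z\|^2/6}.$$

Orthonormalize the observed directions successively. Each new direction adds the square of a conditionally standard normal variable $\zeta$ to $\|\Pi Z\|^2$. Since $\mathrm E[e^{\zeta^2/4}]=\sqrt2<e^{1/2}$, we have $\mathrm E_{\mathbb Q}[e^{\|\Pi Z\|^2/4-n_{\rm lin}/2}]\le1$. Therefore

$$\mathrm E_{\mathbb Q}[e^\Phi]\le1,\qquad\text{where}\quad\Phi:=\tfrac13\langle\bar Z,Z\rangle-\tfrac16\|\bar Z\|^2-\tfrac12n_{\rm lin}.$$

Given $Z$, the $\mathbb Q$-probability that all discrete answers are truthful is $\prod_i\pi_i$, evaluated along the true transcript. Under the true law, it follows that $\mathrm E[e^\Phi\prod_i\pi_i]\le1$. Jensen's inequality gives $\mathrm E[\Phi]\le H$. Since $\mathrm E\langle\bar Z,Z\rangle=\mathrm E\|\bar Z\|^2$, the claim follows. □

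**Lemma 8** For sufficiently small $\eta$, the construction in §4.3 satisfies H.2 with $\gamma=C\beta^2$.

*Proof.* Fix $\theta$ and $\Delta$ as in H.2. Number the seeds $1,\ldots,N$ in order of first use, and let $Z^i$ be the coefficient vector of $\Delta$ under seed $i$.

The algorithm's randomization and the coefficients of all other cells are independent of these vectors. They have the same law under $\theta$ and $\theta+x$. We condition on them throughout and average at the end. All expectations below are under $\theta$.

First, we enlarge the answers, which can only increase the divergence. For a call at $y\in\Delta$, let $j_0$ be the first level less than $J$ whose triangle is on no earlier path queried with that seed. Take $j_0=J$ if there is no such level. Reveal, in order,

1. the two coordinates of $G_{j_0}(y)$;
2. the level $\tau(y)$;
3. the value $W(y)$.

Given the preceding answers, items 1 and 3 are three linear observations.

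If $\tau(y)<j_0$, an earlier call has already revealed this fact and the value of $\tau(y)$, since its path agrees with that of $y$ through level $j_0-1$. Otherwise, Lemma 6 applies. Indeed, the earlier answers and $G_{j_0}(y)$ involve only coefficients on earlier paths. Each path was selected from earlier answers, so the coefficients outside those paths are still conditionally independent standard normals.

In either case, item 2 has conditional entropy at most $C$. Let $\mathcal T$ be the enlarged transcript, and put $\bar Z^i=\mathrm E[Z^i\mid\mathcal T]$. Applying Lemma 7 to $(Z^1,\ldots,Z^N)$ gives

$$\sum_i\mathrm E\|\bar Z^i\|^2\le C\,\mathrm E[N_\Delta]. \tag{10}$$

Next, we bound the divergence for $v=v_x$. Each observation concerns a single $Z^i$, so by induction the $Z^i$ remain independent given $\mathcal T$. The likelihood ratio of the transcript is therefore $\prod_i\Lambda_i$, where

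$$\Lambda_i=\mathrm E[M_i\mid\mathcal T],\qquad M_i=\exp\big(\langle v,Z^i\rangle-\|v\|^2/2\big).$$

For $\|v\|\le1$, normal moment calculations give

$$\mathrm E(M_i-1-\langle v,Z^i\rangle)^2\le\|v\|^4,\qquad \mathrm E(M_i-1)^6\le C\|v\|^6,\qquad \mathrm E[M_i^{-2}]\le C.$$

By conditional Jensen, the same bounds hold with $\Lambda_i,\bar Z^i$ in place of $M_i,Z^i$. For $u>0$,

$$u-1-\log u\le\frac{(u-1)^2}u\le(u-1)^2+\frac{|u-1|^3}u.$$

Using $\mathrm E[\Lambda_i]=1$ and the Cauchy–Schwarz inequality, we obtain

$$\operatorname{KL}(P_\theta\|P_{\theta+x})\le\sum_i\mathrm E[-\log\Lambda_i]\le2\sum_i\mathrm E\langle v_x,\bar Z^i\rangle^2+CN\|v_x\|^3.$$

The vectors $\bar Z^i$ do not depend on $x$. Integrating over $\mu_\Delta$ and applying (8)–(10) bounds the average divergence by

$$C\beta^2\,\mathrm E_\theta[N_\Delta]+CN\eta^{12/5}.$$

Finally, $\beta^2K^{-2}\asymp\eta^2/J$, which exceeds $\eta^{12/5}$ for small $\eta$. □

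### 4.5 The Minimax Budget

**Theorem 2** Let $\mathcal X\subset\mathbb R^q$ be compact and convex with nonempty interior, and let $d,q\ge2$. There is $\varepsilon_0>0$, depending only on $\mathcal X,d,p,r$, such that uniformly over $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/8$,

$$N^*(\varepsilon,\alpha)\asymp\begin{cases}\varepsilon^{-2}\log\dfrac1\varepsilon\,\log\dfrac1{\varepsilon\alpha},&q=2,\\[2mm] \varepsilon^{-q}\log\dfrac1{\varepsilon\alpha},&q\ge3.\end{cases}$$

Consequently, for all sufficiently large $N$, with the infimum taken over algorithms of budget $N$,

$$\inf\ \sup_{\mathcal F(\lambda)}\mathrm E[\operatorname{gap}]\asymp\begin{cases}\lambda\log N/\sqrt N,&q=2,\\ \lambda(\log N/N)^{1/q},&q\ge3.\end{cases}$$

The nonadaptive algorithm of Theorem 1 attains both orders.

*Proof.* For the upper bound, use a maximal $h$-separated subset of $\mathcal X$ as the design. Then $t\le h$ and $m\le Ch^{-q}$. The function $t\sqrt{\kappa_q(t)}$ is increasing on $(0,D]$. Apply Theorem 1 with $h=c\varepsilon$ for $q\ge3$, and with $h=c\varepsilon/\sqrt{\log(1/\varepsilon)}$ for $q=2$.

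For the lower bound, fix $\mathcal Q$, take $\eta=\lambda_0\varepsilon$, and apply Lemma 3. For $q\ge3$, Lemma 4 gives $K\asymp1/\varepsilon$ and $\gamma=1$. For $q=2$, Lemmas 5 and 8 give

$$K\asymp\varepsilon^{-1/10},\qquad K^2/\gamma\asymp\varepsilon^{-2}\log(1/\varepsilon).$$

In both cases, $\log(K/(2\alpha))\asymp\log(1/(\varepsilon\alpha))$.

The gap never exceeds $d^{1/p}\lambda D$, so taking $\alpha=1/N$ gives the upper bound in expectation. Markov's inequality with $\alpha=1/8$ gives the lower bound. □

## 5 ADAPTIVE SAMPLING

Adaptivity cannot improve the order in Theorem 2. It does help when few points are nearly efficient.

Let $M_f(h)$ be the largest size of an $h$-separated subset of $\{x\colon\iota(x)\le15\lambda h\}$. For $0\le z\le q$, consider the problems satisfying

$$M_f(h)\le B(D/h)^z\quad\text{for all }h\in[\varepsilon,D]. \tag{11}$$

The exponent $z$ is a multi-objective analogue of the zooming or near-optimality dimension (Kleinberg et al. 2008; Bubeck et al. 2011). Nika et al. (2020) give metric-dimension bounds for Pareto learning with Gaussian processes.

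For example, let $d=2$ and $f_k(x)=\|x-a_k\|^2$ with $a_k\in\operatorname{int}\mathcal X$. The depth is at least the squared distance to the segment $[a_1,a_2]$, so (11) holds with $z=(q+1)/2$.

Let $N^*_{z,B}(\varepsilon,\alpha)$ be the minimax budget over the problems in $\mathcal F(\lambda)$ that satisfy (11).

**Theorem 3** In the setting of Theorem 2, there is a constant $B_0$ with the following property. Fix $B\ge B_0$ and $z\in[0,q]$. For sufficiently small $\varepsilon$ and all $0<\alpha\le1/8$,

$$N^*_{z,B}(\varepsilon,\alpha)\asymp\begin{cases}\varepsilon^{-2}\log(1/\alpha),&z<2,\\ \varepsilon^{-z}\log(1/(\varepsilon\alpha)),&z>2.\end{cases}$$

At $z=2$, the budget lies between $c\varepsilon^{-2}\log\frac1{\varepsilon\alpha}$ and $C\varepsilon^{-2}\log^3\frac1\varepsilon\log\frac1{\varepsilon\alpha}$. Here the constants may also depend on $z$ and $B$.

A single algorithm, which uses $\lambda$ but neither $z$ nor $B$, reaches gap $\lambda\varepsilon$ within these upper bounds with probability at least $1-\alpha$.

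*Proof.* We describe the algorithm, bound its gap and cost, and then prove the lower bounds.

*Algorithm.* Put $h_j=D2^{-j}$, and let $J$ now be the least integer with $6d^{1/p}h_J\le\varepsilon$. Let $\mathcal V_j$ be a maximal $h_j$-separated subset of $\mathcal X$. Start with any singleton $\mathcal S_0=\{x_0\}$. At stage $j=1,\ldots,J$, do the following.

1. Let $\mathcal C_j$ consist of the points of $\mathcal V_j$ within $3h_j$ of $\mathcal S_{j-1}$. Assign each a parent in $\mathcal S_{j-1}$ within that distance.
2. For every $1\le i\le j$ and $x\in\mathcal C_i$, use fresh seeds to estimate $f(x)-f(\operatorname{parent}(x))$. Require $L_\infty$-accuracy $\delta_{ij}$ with failure probability at most $\alpha_{ij}/|\mathcal C_i|$, where
$$\delta_{ij}=\frac{\lambda h_j}5\Big(\frac1{i^2}+\frac1{(j-i+1)^2}+\frac1j\Big),\qquad\alpha_{ij}=\alpha2^{-i}2^{-(J-j+1)}.$$
3. Define $g_j$ on $\mathcal C_j$ by summing these estimates along the chain of parents. Obtain $\mathcal S_j$ by deleting each $x\in\mathcal C_j$ for which some $x'\in\mathcal C_j$ has $g_j(x')+3\lambda h_j1_d<g_j(x)$.

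Return $\mathcal S_J$.

A same-seed difference in step 2 has variance at most $9\lambda^2h_i^2$ in each coordinate. As in Lemma 2, a median of means achieves the required accuracy with $C(\lambda h_i/\delta_{ij})^2\log(d|\mathcal C_i|/\alpha_{ij})$ calls.

We have $\sum_{i,j}\alpha_{ij}\le\alpha$ and $\sum_i\delta_{ij}\le\lambda h_j$. Hence, with probability at least $1-\alpha$, each $g_j$ is within $\lambda h_j$ of $f-f(x_0)$ in every coordinate. Assume this event.

*Gap.* We show by induction that every efficient point $x^*$ is within $h_j$ of $\mathcal S_j$. This holds for $j=0$. A point $\tilde x\in\mathcal V_j$ within $h_j$ of $x^*$ is within $3h_j$ of $\mathcal S_{j-1}$, so it belongs to $\mathcal C_j$. Its deletion would imply

$$f(x')<f(\tilde x)-\lambda h_j1_d\leqq f(x^*),$$

which is impossible.

If $x\in\mathcal C_j$ has $\iota(x)>6\lambda h_j$, some efficient point has objective vector strictly below $f(x)-6\lambda h_j1_d$. Its representative $\tilde x$ then deletes $x$. Thus $\iota\le6\lambda h_j$ on $\mathcal S_j$, which is also true for $j=0$. Together with (3), these facts give $\operatorname{gap}(\mathcal S_J)\le\lambda\varepsilon$.

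*Cost.* On $\mathcal C_j$, we have $\iota\le6\lambda h_{j-1}+3\lambda h_j=15\lambda h_j$. Hence $|\mathcal C_j|\le M_f(h_j)\le C2^{jz}$. For the last few stages, where $c\varepsilon\le h_j<\varepsilon$, this uses the volume bound $M_f(h_j)\le CM_f(\varepsilon)$.

The total number of calls is therefore at most

$$C\sum_{j\le J}\sum_{i\le j}2^{iz}4^{j-i}\min\{i^4,(j-i+1)^4,j^2\}\,\big(i+J-j+\log(1/\alpha)\big).$$

Use the first entry of the minimum for $z<2$, the second for $z>2$, and the third for $z=2$. The resulting bounds are, respectively,

$$C4^J\log(1/\alpha),\qquad C2^{Jz}\big(J+\log(1/\alpha)\big),\qquad C4^JJ^3\big(J+\log(1/\alpha)\big).$$

Since $2^J\asymp1/\varepsilon$, these are the stated orders. Terminating the algorithm at the relevant bound gives a fixed budget.

*Lower bound for $z\ge2$.* Use Lemma 4 with $\eta=\lambda_0\varepsilon$ and a cube of side $R=c\varepsilon^{1-z/q}$. By (6), for $\varepsilon\le h\le D$,

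$$M_f(h)\le C(1+R/h)^q\le C(D/h)^z.$$

Thus (11) holds for $B\ge B_0$. Since $K\asymp\varepsilon^{-z/q}$, Lemma 3 gives $N\ge c\varepsilon^{-z}\log(1/(\varepsilon\alpha))$.

*Lower bound for $z<2$.* Fix interior points $y^{(1)},y^{(2)}$ at $L_r$-distance $2\rho>0$. Put $\phi(y)=\min_i\|y-y^{(i)}\|_r$ and

$$F(y,\xi)=\big(\phi(y)+\zeta(\rho-\|y-y^{(1)}\|_r)_+\big)1_d.$$

Here $\zeta$ is a sign with mean $\mu$ or $-\mu$, where $\mu=2\eta/\rho\le1/2$ and $\eta=\lambda_0\varepsilon$. Both problems lie in $\mathcal F(\lambda_0)$ for a constant $\lambda_0$. Both satisfy $\iota\ge\phi$, so $M_f(h)\le C$.

With mean $\mu$, an output of gap at most $\eta$ avoids the ball of radius $\rho$ around $y^{(1)}$. With mean $-\mu$, it lies inside that ball. The two histories have divergence at most

$$N\mu\log\frac{1+\mu}{1-\mu}\le4N\mu^2.$$

By (4), $4N\mu^2\ge\frac78\log(1/\alpha)-\log2\ge\frac12\log(1/\alpha)$. This proves the bound. □

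## 6 CONCLUDING REMARKS

With Lipschitz sample paths and common random numbers, the worst-case budget exponent for global MOSO is $q$, whereas equally allocated sample means need at least $q+2$. For the two-sided gap, Theorem 2 also determines the logarithmic factors and the dependence on the confidence level.

Several questions remain. Our constants are not optimized in $q$ or $d$, and Theorem 3 leaves a logarithmic gap at $z=2$. The inclusion error measures distance to the boundary of $\mathcal P^+$, so our results do not bound the Hausdorff distance to $\mathcal P$ itself.

## REFERENCES

Barooah, P., and J. P. Hespanha. 2007. "Estimation on Graphs from Relative Measurements". *IEEE Control Systems Magazine* 27(4):57–74.

Bubeck, S., R. Munos, G. Stoltz, and C. Szepesvári. 2011. "X-Armed Bandits". *Journal of Machine Learning Research* 12:1655–1695.

Cheu, A., R. Sundaram, and J. Ullman. 2017. "Skyline Identification in Multi-Armed Bandits". *arXiv:1711.04213*.

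Duchi, J. C., M. I. Jordan, M. J. Wainwright, and A. Wibisono. 2015. "Optimal Rates for Zero-Order Convex Optimization: The Power of Two Function Evaluations". *IEEE Transactions on Information Theory* 61(5):2788–2806.

Heinrich, S. 2023. "Randomized Complexity of Parametric Integration and the Role of Adaption II. Sobolev Spaces". *arXiv:2306.13499*.

Heinrich, S., and E. Sindambiwe. 1999. "Monte Carlo Complexity of Parametric Integration". *Journal of Complexity* 15:317–341.

Hunter, S. R., and B. E. Ondes. 2023. "Properties of Several Performance Indicators for Global Multi-Objective Simulation Optimization". In *Proceedings of the 2023 Winter Simulation Conference*. IEEE.

Kleinberg, R., A. Slivkins, and E. Upfal. 2008. "Multi-Armed Bandits in Metric Spaces". In *Proceedings of the 40th ACM Symposium on Theory of Computing*, 681–690.

Lyons, R., and Y. Peres. 2016. *Probability on Trees and Networks*. Cambridge University Press.

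Nemirovsky, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nika, A., S. Elahi, Ç. Ararat, and C. Tekin. 2020. "Beyond Grids: Multi-objective Bayesian Optimization with Adaptive Discretization". *arXiv:2006.14061*.

Ondes, B. E. 2024. "Global Multi-Objective Simulation Optimization with Low-Dispersion Point Sets". In *Proceedings of the 2024 Winter Simulation Conference*. IEEE.

Ondes, B. E., and S. R. Hunter. 2025. "Global Multi-Objective Simulation Optimization: Error Bounds and Convergence Rates". *Optimization Online*.

Ondes, B. E., and S. R. Hunter. n.d. "The Exclusion-Inclusion Gap for Evaluating Finite Pareto Approximations in Multiobjective Stochastic Optimization". *Optimization Online*, optimization-online.org/?p=32137.

Paquier, T., A. B. Tsybakov, F. Portier, and M. M. Kalan. 2026. "Minimax Optimality for Sequential Gradient-Free Minimization of Smooth Functions and Their Derivatives". *arXiv:2609.18678*.

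Talagrand, M. 1996. "Transportation Cost for Gaussian and Other Product Measures". *Geometric and Functional Analysis* 6:587–600.
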